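# Nearly Maximal Orbits in Hopfield Networks with One Nonreciprocal Connection

Claude

*Autonomous unpublished manuscript*

A Hopfield network with symmetric weights and synchronous dynamics has no orbit longer than 2, while asymmetric weights allow an orbit through all $2^N$ states. We ask how much asymmetry separates these extremes. For every $N\ge5$, changing one entry of a suitable symmetric matrix creates an orbit that attracts every state and has length $2^N-2$ for odd $N$ and $2^N-6$ for even $N$. For every $N\ge7$, the full length $2^N$ is reached with weights that are symmetric except among five units. Both constructions are explicit. They use self-connections and weights that span an exponential range. Whether one nonreciprocal connection gives exactly $2^N$ in large networks remains open.

## 1 Introduction

Holding a memory and producing a sequence place opposite demands on a recurrent network. In the first case the activity has to come to rest, and in the second it has to keep moving without repeating itself. In Hopfield networks, this difference is usually attributed to the symmetry of the weights. Symmetric weights give an energy function (Hopfield, 1982), and under synchronous updates every trajectory then ends in an orbit of length 1 or 2 (Goles & Olivos, 1980).

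Without symmetry, an orbit can be as long as the state space allows. Muscinelli, Gerstner, and Brea (2017) constructed networks of $N$ units that run through all $2^N$ states. The same sequence had been obtained for McCulloch-Pitts networks by Chvátal and Goldsmith (2012). The weights of Muscinelli et al. are far from symmetric: in about half of all pairs of units, the two connections have opposite signs.

Random networks also suggest that long orbits need widespread asymmetry. Analytical arguments and simulations indicate that their typical orbits become exponentially long only when the correlation between opposite connections drops below a critical value (Bastolla & Parisi, 1998). Other recent designs rely on one-way loops and reach lengths of the form $\exp(N^{1/2+o(1)})$ (Laddach & Shapiro, 2024; Kumar, Khina, Mallmann-Trenn, & Natale, 2026).

There are hints in the other direction. In continuous time, small departures from symmetry can create oscillations (Di Marco, Forti, & Tesi, 2002). Symmetric binary networks can have exponentially long transients (Goles & Olivos, 1981), and they can simulate converging asymmetric networks (Orponen, 1996). These constructions spend several units on each stored bit, so their trajectories occupy an exponentially small fraction of the state space. A nearly maximal orbit leaves no room for such auxiliary units.

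How many pairs of units, then, must break the symmetry before one orbit can fill the state space? We have not found this question in the literature. We show that one pair suffices for all but two states if $N\ge5$ is odd, and for all but six if $N\ge6$ is even. For $N\ge7$, at most ten pairs, all among five units, suffice for every state.

We borrow two ideas. From Chvátal and Goldsmith (2012) and Muscinelli et al. (2017), we take the doubling of an orbit by a weakly coupled new unit. From the simulation of circuits by symmetric networks (Parberry, 1994; Orponen, 1996), we take the use of decreasing weight scales to make a symmetric connection act in one direction. Our contribution is a doubling step that keeps the weights symmetric and loses no state, together with a way to join the resulting trajectories.

## 2 Results

The network has $N$ units with states $\xi_i(t)\in\{+1,-1\}$, which evolve according to

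$$\xi_i(t+1)=\operatorname{sign}\Big(\sum_{j=1}^N w_{ij}\,\xi_j(t)\Big). \tag{2.1}$$

As in Muscinelli et al. (2017), there are no biases and self-connections are allowed. We call $W$ *strict* if the sum in equation 2.1 never vanishes. The update map $F$ of a strict matrix is odd, that is, $F(-X)=-F(X)$. A pair of units $\{i,j\}$ is *nonreciprocal* if $w_{ij}\ne w_{ji}$.

**Theorem 1.** *For every $N\ge5$, there is a strict weight matrix with exactly one nonreciprocal pair whose dynamics has a periodic orbit of length*

$$T=\begin{cases}2^N-2,& N\text{ odd},\\ 2^N-6,& N\text{ even}.\end{cases}$$

*Every state reaches this orbit within two steps.*

**Theorem 2.** *For every $N\ge7$, there is a strict weight matrix whose dynamics has a periodic orbit of length $2^N$ and whose nonreciprocal pairs all lie within one set of five units.*

We begin with the constraints against which these results should be measured, and then describe the construction. The appendix contains the proofs and the formulas for the weights.

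### 2.1 Long Orbits Need a Nonreciprocal Pair

The first part of the next lemma is due to Goles and Olivos (1980). The second is a variant of the reflection argument of Muscinelli et al. (2017).

**Lemma 1.** *Let a strict matrix $W$ have an orbit of length $T$. If $W$ is symmetric, then $T\le2$. If $T>2^{N-1}$, then $T$ is even.*

**Proof.** Summing over one period and shifting the time index gives

$$\sum_t\big(\xi(t+1)-\xi(t-1)\big)^{\top}W\xi(t)=\sum_t\xi(t+1)^{\top}(W-W^{\top})\,\xi(t). \tag{2.2}$$

On the left, unit $i$ contributes $2|(W\xi(t))_i|>0$ if $\xi_i(t+1)\ne\xi_i(t-1)$, and zero otherwise. For symmetric $W$ the right side vanishes, so $\xi(t+1)=\xi(t-1)$ for all $t$.

An orbit that contains more than half of the states meets its own negative, which is also an orbit. The two coincide, so the orbit consists of pairs $\pm X$. ∎

One nonreciprocal pair is therefore necessary. For odd $N$, theorem 1 gives the largest length below $2^N$ that any strict matrix can produce.

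### 2.2 A Symmetric Core with Six Undecided States

Divide $n$ units into two nonempty sets $A$ and $B$ and a single unit $c$, and let $I=A\cup B$. We write $[\alpha,\beta,\gamma]$ for the vector that equals $\alpha$ on $A$, $\beta$ on $B$, and $\gamma$ at $c$. Abbreviating $\pm1$ by $\pm$, we set

$$y_0=[+,+,+],\quad y_1=[+,+,-],\quad y_2=[+,-,-],\quad \pi=[+,-,+].$$

A *core* is a symmetric integer matrix $S$ on these units with three properties:

- $S_{ic}>0$ for all $i\in I$.
- The vectors $Sy_0$, $Sy_1$, and $Sy_2$ have signs $[0,+,+]$, $[-,0,+]$, and $[-,-,0]$, respectively.
- If $x$ is not one of the six states $\pm y_s$, then $Sx$ has no zero entry.

The output $u=\operatorname{sign}(Sx)$ is thus determined except at six states, where some units are tied. We say that the tie at $y_s$ is resolved *downward* if the zeros become $-1$ and *upward* if they become $+1$. At $-y_s$ the signs are reversed. Weak connections from additional units can decide these ties without affecting any other output of the core.

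**Algorithm 1: Construction of a Core with $n\ge3$ Units.**

1. Start with $A=\{a\}$, $B=\{b\}$, and, in the order $a,b,c$,
$$S=\begin{pmatrix}-1&-1&2\\-1&2&1\\2&1&1\end{pmatrix}.$$
2. For $k=3,\dots,n-1$, perform the following two operations.
   - *Extension.* Multiply $S$ by 3, subtract 1 from $S_{ii}$ for every $i\in I$, and add 1 to $S_{cc}$. Then add a unit $z$ to $A$, with $S_{zz}=-k$ and $S_{jz}=S_{zj}=1$ for all $k$ old units $j$.
   - *Mirroring.* Reverse the sign of $S_{cc}$ and of every $S_{ij}$ with $i,j\in I$. Exchange the names $A$ and $B$.

### 2.3 A Delay Loop Turns the Core into a Counter

We now send the output of $c$ through two further units, $p$ and $q$, and return it with the opposite sign. We use the same letters for these units and their states. The *loop dynamics* maps $(x;p,q)$ to $(x';p',q')$, where

$$x_i'=u_i\ \ (i\in I),\qquad p'=u_c,\qquad q'=p,\qquad x_c'=-q. \tag{2.3}$$

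A state is *critical* if $x=\pm y_s$ for some $s$. We abbreviate $(y_s;p,q)$ by $s_{pq}$, so that, for example, $1_{+-}=(y_1;+,-)$. Table 1 follows directly from equation 2.3.

**Table 1: Successor of the Critical State $s_{pq}$.**

| $s$ | Tie resolved downward | Tie resolved upward |
|---|---|---|
| 0 | $-([+,-,q];\,-,-p)$ | $+([+,+,-q];\,+,p)$ |
| 1 | $-([+,+,q];\,-,-p)$ | $-([+,-,q];\,-,-p)$ |
| 2 | $-([+,+,q];\,+,-p)$ | $-([+,+,q];\,-,-p)$ |

Up to sign, every entry is either critical or one of the two states $P_q=(\pi;-,q)$. We call the trajectory from $P_q$ to the first critical state an *excursion*. It does not depend on how ties are resolved.

**Lemma 2.** *For every $n\ge3$, algorithm 1 produces a core with $\operatorname{sign}S_{cc}=(-1)^{n+1}$ and $|S_{cc}|\le\sum_{i\in I}S_{ic}$. Its loop dynamics has the following properties:*

*(i) The excursion from $P_q$ ends at $2_{+,-q}$.*

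*(ii) Its number of steps $\ell_q$ satisfies $\ell_+\equiv1$ and $\ell_-\equiv3\pmod4$.*

*(iii) For every noncritical state $X$, either $X$ or $-X$ lies on one of the two excursions.*

The lemma reduces the problem, for every $n$, to one about 12 critical states up to sign. We write $X\to Y$ if the successor of $X$ is $-Y$, and we write $\Rightarrow$ for an excursion. With all ties resolved downward, table 1 gives

$$\begin{aligned}
P_-&\Rightarrow2_{++}\to0_{+-}\to2_{--}\to1_{++}\to0_{--}\to2_{-+}\to0_{++}\to P_-,\\
P_+&\Rightarrow2_{+-}\to1_{+-}\to1_{--}\to1_{-+}\to0_{-+}\to P_+ .
\end{aligned} \tag{2.4}$$

Each line contains an odd number of sign reversals, so it describes half of an orbit whose other half is its negative. These two orbits cover the state space.

### 2.4 Joining the Two Orbits with One Nonreciprocal Pair

To turn equation 2.3 into a network, we make the weights of $p$ much smaller than those of the core, and the weights of $q$ smaller still. Symmetric connections then carry the signal from the core to $p$ and from $p$ to $q$. Only the return from $q$ to $c$ needs amplification, and this is the nonreciprocal pair.

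The weak backward connections let us alter the successors of $1_{++}$ and $1_{+-}$, so that the trajectory passes from each line of equation 2.4 to the other. For odd $N=n+2$, only the states $\pm0_{--}$ are bypassed. For even $N$, the sign of $S_{cc}$ is different, and we use a second junction that bypasses six states.

For $N=5$, the resulting map is produced by the following matrix, with units in the order $a,b,c,p,q$:

$$W=\begin{pmatrix}
-24&-12&24&10&-1\\
-12&19&12&5&-1\\
24&12&-11&11&\mathbf{-47}\\
10&5&11&0&3\\
-1&-1&1&3&1
\end{pmatrix}. \tag{2.5}$$

It has an orbit of length 30. If $-47$ is replaced by $1$, the matrix becomes symmetric and no orbit is longer than 2.

### 2.5 Reaching the Maximal Length

For theorem 2, we add two units that normally follow $g'=h$ and $h'=-g$. They repeat every four steps, so part (ii) of lemma 2 determines their state at the end of an excursion. There are now 48 critical states and 8 excursions, up to sign. We choose the tie resolutions, and a few exceptions to the rules for $c,q,g,h$, so that one orbit passes through all of them. Every connection involving a unit of $I$ remains reciprocal.

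### 2.6 Comparison with the Earlier Construction

In the matrices of Muscinelli et al. (2017), for $i<j$, the weight $w_{ij}$ is negative and $w_{ji}$ has sign $(-1)^{j-i+1}$. All $\lfloor N^2/4\rfloor$ pairs with $j-i$ odd therefore have opposite signs. Rescaling rows by positive factors, relabeling units, and flipping the sign of a unit all preserve this count. Theorem 2 replaces a quadratic number of nonreciprocal pairs by at most ten. Theorem 1 replaces it by one, at the cost of two or six states.

## 3 Discussion

The period-two theorem for symmetric networks can fail almost completely after a change in one weight. In the networks of theorem 1, all the energy lost along the orbit, which is the left side of equation 2.2, is supplied through one connection. The other connections route the activity through nearly every state.

### 3.1 The Remaining Gap

For $N\ge7$, the least number of nonreciprocal pairs that allows length exactly $2^N$ lies between 1 and 10. We have not determined it. One pair does suffice for $N=4$: under

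$$W=\begin{pmatrix}1&-1&1&-2\\ \mathbf{5}&-1&4&1\\1&4&1&3\\-2&1&3&-1\end{pmatrix},$$

the all-plus state first reaches its negative after eight steps, so its orbit has length 16. We also do not know whether the difference between odd and even $N$ in theorem 1 can be removed.

### 3.2 Precision of the Weights

After rescaling, our weights are integers of size $2^{O(N)}$, and the construction depends on the exact ties of the core. We make no claim of robustness to noise of fixed relative size. The results concern designed networks and are compatible with the short orbits found in random, nearly symmetric ones. They show that counting nonreciprocal pairs gives almost no upper bound on the length of an orbit unless the count is zero.

## Appendix: Proofs

### A.1 Inductive Hypothesis and Base Case

We prove lemma 2 by induction on $n$, with its full statement as the hypothesis. For $n=3$,

$$Sy_0=(0,2,4),\quad Sy_1=(-4,0,2),\quad Sy_2=(-2,-4,0),\quad S\pi=(2,-2,2).$$

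These four states and their negatives exhaust the cube, so $S$ is a core. Also, $S_{cc}=1\le3$. The excursions are

$$P_+,\ \ 2_{+-}\qquad\text{and}\qquad P_-,\ \ (\pi;+,-),\ \ (\pi;+,+),\ \ 2_{++}.$$

They have 1 and 3 steps and contain all four states $(\pi;p,q)$. This proves (i) to (iii).

### A.2 The Inductive Step Preserves Symmetry and Loses No State

**Extension.** Let $S$ satisfy the hypothesis, and mark objects after the extension with a tilde. At the state $(x,z)$, the inputs under $\tilde S$ are

$$\begin{aligned}
&3(Sx)_i+z-x_i&&\text{for an old unit } i\in I,\\
&3(Sx)_c+z+x_c&&\text{for } c,\\
&\textstyle\sum_j(x_j-z)&&\text{for } z,
\end{aligned} \tag{A.1}$$

where the sum runs over all old units.

In the first two lines, the added terms have modulus at most 2, so they matter only at ties of $S$. At $x=y_s$, a tied unit has $x_i=+1$ if it lies in $I$, and $x_c=-1$ if it is $c$. Its input is therefore $z-1$. The tie persists at $(y_s,+)$ and is resolved downward at $(y_s,-)$. The input to $z$ has sign $-z$, except at $\pm(y_0,+)$, where it vanishes. Hence $\tilde S$ is a core, with $\tilde y_s=(y_s,+)$.

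The new noncritical states are of two kinds: the old noncritical states with either value of $z$, and the states $\pm(s_{pq},\,z=-)$. On all of them, the old units follow the loop dynamics with downward resolution, and $z$ changes sign.

We follow the excursion from $\tilde P_q=(P_q,\,z=+)$ through three stages.

1. Because $\ell_q$ is odd, the old excursion leads to $(2_{+,-q},\,z=-)$, which is not critical.
2. The trajectory then follows one line of equation 2.4 for $d_q$ steps, where $d_-=7$ and $d_+=5$. Each step reverses both $z$ and the overall sign. Thus every old critical state on this line is met in the form $\pm(s_{pq},\,z=-)$, and none is critical. Since $d_q$ is odd, the stage ends at $(-P_q,\,z=+)$.
3. The negative of the old excursion leads to $(-2_{+,-q},\,z=-)$. This is the critical state $-\tilde2_{+,-q}$.

The number of steps is $\tilde\ell_q=2\ell_q+d_q$, so

$$\tilde\ell_-\equiv1,\qquad\tilde\ell_+\equiv3\pmod4. \tag{A.2}$$

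Let $X$ be a noncritical state at step $k$ of an old excursion. Stage 1 visits $(X,(-1)^k)$, and stage 3 visits $(-X,(-1)^k)$. Up to sign, these are the two extensions of $X$. The two lines used in stage 2 contain all 12 old critical states. Property (iii) therefore holds for $\tilde S$.

**Mirroring.** Let $J$ reverse coordinate $c$. Mirroring produces the symmetric matrix $S^\dagger=-J\tilde SJ$, which has the same entries $(i,c)$ as $\tilde S$ for $i\in I$. Since $A$ and $B$ are exchanged,

$$y_0^\dagger=J\tilde y_1,\qquad y_1^\dagger=J\tilde y_0,\qquad y_2^\dagger=-J\tilde y_2,\qquad\pi^\dagger=-J\tilde\pi .$$

The identity $S^\dagger Jx=-J\tilde Sx$ gives the three required sign patterns and shows that there are no other ties. So $S^\dagger$ is a core.

Define $M(x;p,q)=(Jx;-p,q)$. This map takes the critical states of $\tilde S$ onto those of $S^\dagger$. On noncritical states, equation 2.3 shows that the two loop dynamics satisfy

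$$F^\dagger(MX)=-M\tilde F(X).$$

Moreover, $P_q^\dagger=-M\tilde P_{-q}$. After $k$ steps, the excursion from $P_q^\dagger$ is therefore at $(-1)^{k+1}M\tilde F^k(\tilde P_{-q})$. It first becomes critical at the odd time $k=\tilde\ell_{-q}$, in the state

$$M(-\tilde2_{+,q})=(-J\tilde y_2;\,+,-q)=2^\dagger_{+,-q}.$$

This proves (i). Equation A.2 gives (ii), and (iii) carries over because $M$ is an odd bijection.

Finally, $S^\dagger_{cc}=-(3S_{cc}+1)$ has the opposite sign to $S_{cc}$. Its modulus is at most $3\sum_{i\in I}S_{ic}+1$, which is the corresponding sum for $S^\dagger$. This completes the proof of lemma 2. ∎

### A.3 Proof of Theorem 1

Take the core of lemma 2 with $n=N-2$. Here and in section A.4, let

$$m=\sum_{i\in I}S_{ci}x_i,\qquad\Sigma=\sum_{i\in I}S_{ci},\qquad\delta=\frac1{10\,\Sigma}.$$

Since the $S_{ci}$ are positive integers, $m=\pm\Sigma$ when all units of $I$ equal $\pm1$, and $|m|\le\Sigma-2$ otherwise.

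Set $e=0$ for odd $N$ and $e=1$ for even $N$, and let

$$\mu=\frac{\delta}{4n},\qquad\kappa=(n-e)\mu,\qquad\omega=\delta S_{cc}+2\kappa .$$

Then $3\kappa<\delta$ and $|\omega|<1$. For odd $N$, lemma 2 also gives $\omega>0$. We specify $W$ through the total input $H_j$ to each unit $j$:

$$\begin{aligned}
H_i&=(Sx)_i+\delta S_{ic}(p-x_i)-\mu q-2\mu x_i, &&i\in A,\\
H_i&=(Sx)_i+\delta S_{ic}(p-x_i)-\mu q, &&i\in B,\\
H_p&=\delta(Sx)_c+\kappa(2x_c+q),\\
H_q&=\kappa p-\mu\,y_1^{\top}x+(1-e)\mu q,\\
H_c&=m-x_c+\omega p-(\Sigma+1+e)\,q .
\end{aligned} \tag{A.3}$$

**Symmetry.** For distinct $i,j\in I$, the coefficients are

$$w_{ij}=w_{ji}=S_{ij},\quad w_{ic}=w_{ci}=S_{ic},\quad w_{ip}=w_{pi}=\delta S_{ic},\quad w_{iq}=w_{qi}=-\mu .$$

In addition, $w_{cp}=w_{pc}=\omega$ and $w_{pq}=w_{qp}=\kappa$. The one remaining pair has $w_{qc}=\mu$ and $w_{cq}=-(\Sigma+1+e)$.

**The update map.** The corrections to $(Sx)_i$ have modulus below 1, and the correction to $\delta(Sx)_c$ has modulus below $\delta$. They matter only at ties, where they act as follows.

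- At $y_0$, the input to $i\in A$ is $\delta S_{ic}(p-1)-\mu q-2\mu<0$.
- At $y_1$, the input to $i\in B$ is $\delta S_{ic}(p-1)-\mu q$. It is positive for $(p,q)=(+,-)$ and negative otherwise.
- At $y_2$, the input to $p$ is $\kappa(q-2)<0$.

For odd $N$, we have $H_q/\mu=np-(y_1^{\top}x-q)$. The term in parentheses has modulus at most $n-1$, except at $(x,q)=\pm(y_1,-)$, where it equals $\pm(n+1)$. So $q'=p$ fails exactly at $\pm1_{+-}$. For even $N$, we have $H_q/\mu=(n-1)p-y_1^{\top}x$. By the same argument, $q'=p$ fails exactly at $\pm1_{+-}$ and $\pm1_{++}$.

For even $N$, the integer $m-x_c-(\Sigma+2)q$ is nonzero and has sign $-q$, so $x_c'=-q$ always. For odd $N$, the integer $m-x_c-(\Sigma+1)q$ has sign $-q$ unless $x=qy_1$, where it vanishes. In that case $x'_c=\operatorname{sign}(\omega p)=p$. So $x_c'=-q$ fails exactly at $\pm1_{++}$.

No input vanishes, so $W$ is strict. Its map agrees with equation 2.4, including the excursions, except for two transitions and their negatives:

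$$1_{+-}\to2_{-+},\qquad 1_{++}\to\begin{cases}1_{--},&N\text{ odd},\\0_{-+},&N\text{ even}.\end{cases}$$

**The orbit.** For odd $N$, we obtain

$$\begin{aligned}
P_-&\Rightarrow2_{++}\to0_{+-}\to2_{--}\to1_{++}\to1_{--}\to1_{-+}\to0_{-+}\to P_+\\
&\Rightarrow2_{+-}\to1_{+-}\to2_{-+}\to0_{++}\to P_- .
\end{aligned} \tag{A.4}$$

There are 11 sign reversals, so the trajectory leads from $P_-$ to $-P_-$. It is therefore periodic and closed under negation. By part (iii) of lemma 2, it contains every noncritical state. It also contains every critical state except $\pm0_{--}$, so its length is $2^N-2$.

For even $N$, the entries $1_{--}$ and $1_{-+}$ drop out of equation A.4. This leaves 9 sign reversals, and the same argument gives length $2^N-6$.

The omitted states satisfy $0_{--}\to2_{-+}$ and $1_{--}\to1_{-+}\to0_{-+}$, so they enter the orbit within two steps. ∎

### A.4 Proof of Theorem 2

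Take the core of lemma 2 with $n=N-4$, add the units $p,q,g,h$, and define

$$\begin{aligned}
H_i&=(Sx)_i+\delta S_{ic}\,(3g+2h+p-q-2x_i),\qquad i\in I,\\
H_p&=\delta\big[(Sx)_c+\tfrac1{10}(3g-2h+p+q+2x_c)\big],\\
H_c&=m-\Sigma q+\tfrac1{10}(-x_c+g-h+p-3q),\\
H_q&=-\delta\big[m-\Sigma p+\tfrac1{10}(x_c+g-h-q-3p)\big],\\
H_g&=3\delta\big[m+\Sigma h+\tfrac1{10}(-2x_c+2g-p+q+3h)\big],\\
H_h&=2\delta\big[m-\Sigma g+\tfrac1{10}(3x_c+2h+p-q-2g)\big].
\end{aligned} \tag{A.5}$$

**Symmetry.** Weights within $I$ are symmetric because $S$ is. The weights between $i\in I$ and the units $c,p,q,g,h$ are, in both directions, $S_{ic}$ times $1,\delta,-\delta,3\delta,2\delta$, respectively. All nonreciprocal pairs thus lie in $\{c,p,q,g,h\}$.

**The update map.** Each five-term sum in parentheses is an odd integer of modulus at most 9. Hence $W$ is strict, and such a sum affects the sign only when the integer expression preceding it vanishes. Apart from those cases, the network follows equation 2.3 together with $g'=h$ and $h'=-g$. All the exceptional cases have $x=\pm y_s$.

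Write $s^{gh}_{pq}$ for the state $s_{pq}$ extended by $(g,h)$, and define $P_q^{gh}$ likewise. By the first two lines of equation A.5, ties are resolved upward exactly at

$$0^{++}_{pq},\quad 0^{+-}_{+-},\quad 1^{++}_{pq},\quad 1^{+-}_{+-},\quad 2^{+-}_{pq},\quad 2^{++}_{++},$$

where $p$ and $q$ are arbitrary if not specified. By the last four lines, the rules for $c,q,g,h$ fail exactly at the following states and their negatives.

| Rule | States at which the sign is reversed |
|---|---|
| $x_c'=-q$ | $1^{+-}_{++}$ |
| $q'=p$ | $0^{+-}_{+-}$ |
| $g'=h$ | $1^{+-}_{pq}$ with $(p,q)\ne(+,-)$ |
| $h'=-g$ | $0^{++}_{pq}$ for all $p,q$, and $0^{+-}_{+-}$ |

By parts (i) and (ii) of lemma 2, the excursions are

$$P_+^{g,h}\Rightarrow2_{+-}^{h,-g},\qquad P_-^{g,h}\Rightarrow2_{++}^{-h,g}.$$

**The orbit.** As before, $X\to Y$ means that the successor of $X$ is $-Y$. Along such an arrow, the ordinary rule for $g$ and $h$ changes the superscript from $(g,h)$ to $(-h,g)$. We write $X\overset{+}{\to}Y$ if the successor is $Y$ itself. Table 1 and the exceptions above give the following trajectory, in which each line continues on the next:

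$$\begin{aligned}
&2^{++}_{++}\to0^{-+}_{--}\to2^{--}_{-+}\to0^{+-}_{++}\to P_-^{++}\Rightarrow\\
&2^{-+}_{++}\to0^{--}_{+-}\to2^{+-}_{--}\to1^{++}_{-+}\to P_+^{-+}\Rightarrow\\
&2^{++}_{+-}\to1^{-+}_{+-}\to1^{--}_{--}\to1^{+-}_{-+}\to0^{-+}_{-+}\to P_+^{--}\Rightarrow\\
&2^{-+}_{+-}\to1^{--}_{+-}\to1^{+-}_{--}\to1^{-+}_{-+}\to0^{--}_{-+}\to P_+^{+-}\Rightarrow\\
&2^{--}_{+-}\to1^{+-}_{+-}\to2^{++}_{--}\to1^{-+}_{++}\to0^{--}_{--}\to2^{+-}_{-+}\to0^{++}_{-+}\overset{+}{\to}\\
&\qquad1^{++}_{+-}\to2^{-+}_{--}\to1^{--}_{++}\to0^{+-}_{--}\to2^{++}_{-+}\to0^{-+}_{++}\to P_-^{--}\Rightarrow\\
&2^{+-}_{++}\to0^{++}_{--}\overset{+}{\to}0^{++}_{+-}\overset{+}{\to}0^{++}_{++}\overset{+}{\to}1^{++}_{++}\to P_-^{-+}\Rightarrow\\
&2^{--}_{++}\to0^{+-}_{+-}\overset{+}{\to}0^{-+}_{+-}\to2^{--}_{--}\to1^{+-}_{++}\to1^{-+}_{--}\to1^{--}_{-+}\to0^{+-}_{-+}\to P_+^{++}\Rightarrow\\
&2^{+-}_{+-}\to1^{++}_{--}\to2^{-+}_{-+}\to0^{--}_{++}\to P_-^{+-}\Rightarrow2^{++}_{++}.
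\end{aligned} \tag{A.6}$$

The list contains all 48 states $s^{gh}_{pq}$ and all eight states $P_q^{gh}$. It has 43 sign reversals, so the trajectory leads from $2^{++}_{++}$ to its negative. It is therefore periodic and closed under negation.

Each excursion of lemma 2 is traversed with all four initial values of $(g,h)$, and every step of an excursion permutes these four values. By part (iii) of the lemma, the orbit contains every noncritical state with every value of $(g,h)$. It thus contains all $2^N$ states. ∎
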